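# Frequency prediction with $k$ failures stabilizes at a superfactorial number of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency predictor reads $n$ distinct recursive functions and has to predict in the limit all but $k$ of them. Balodis, Kucevalovs and Freivalds proved that its power depends on $k$. We study how it depends on $n$. For every $k\ge 1$ the hierarchy obtained by increasing $n$ is nontrivial but finite: it becomes constant at a threshold $c(k)$. We prove that $c(1)=4$ and that $c(k)$ equals $(ek)^k\,1!\,2!\cdots k!$ up to a factor $2^{O(\log^2 k)}$. For $k=1$ and for all sufficiently large $k$, every step below the threshold is strict.

## 1 Introduction

An algorithm can be allowed to fail without being allowed to toss coins. It is enough to give it several problems at once and to bound the number of failures. Rose [11] defined frequency computation in this way: at least $m$ answers must be right on any $n$ distinct arguments. Trakhtenbrot [13] showed that only recursive functions can be computed when $2m>n$, and that this is false when $2m\le n$.

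Inductive inference, which goes back to Gold [6], asks what can be learned about a function from its values. Prediction of the next value was studied by Bārzdiņš and Freivalds [3]. Kinber, Smith, Velauthapillai and Wiehagen [9] brought the frequency idea into learning by asking for finite identification of $m$ out of $n$ functions. Kummer and Stephan [10] reduced the inclusion problem for that model to a finite game. For automatic classes of languages, Jain and Kinber [8] found that the decisive parameter is $n-m$.

Frequency prediction was introduced by Balodis, Kucevalovs and Freivalds [1]. They asked whether predictability of classes of recursive functions depends on the two parameters. Their main theorem shows that the number $k=n-m$ of permitted failures matters. Its separating classes behave in the same way for every $n$, so it leaves open whether $n$ matters when $k$ is fixed. We know of no later result on this question.

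We show that $n$ does matter, but only up to a threshold $c(k)$. We determine $\ln c(k)$, which grows like $\frac12k^2\ln k$, up to an additive term $O(\log^2k)$. When $n\ge c(k)$, the separation found in [1] is the only obstacle to simulating a predictor by one with other parameters.

We use the model of [1], including its convention that a prediction may never be produced. Write $f[x]=\langle f(0),\dots,f(x-1)\rangle$.

**Definition 1.** *An $n$-ary predictor is a tuple $F=(F_1,\dots,F_n)$ of partial recursive functions. Its $i$-th output succeeds on $(f_1,\dots,f_n)$ if $F_i(f_1[x],\dots,f_n[x])$ is defined and equals $f_i(x)$ for all but finitely many $x$. Otherwise that output fails.*

**Definition 2.** *A class $U$ of total recursive functions is $(m,n)$-predictable if some $n$-ary predictor has at least $m$ successful outputs on every $n$-tuple of pairwise distinct members of $U$. For $n>k\ge0$, let $\mathrm{Pred}_k(n)$ be the collection of all $(n-k,n)$-predictable classes.*

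## 2 Results

We begin with two inclusions observed in [1].

**Lemma 1.** $\mathrm{Pred}_k(n+1)\subseteq \mathrm{Pred}_k(n)\subseteq \mathrm{Pred}_{k+1}(n+1)$.

**Proof.** For the second inclusion, ignore the last input. For the first, a finite class is predicted by following its first member consistent with the data. In an infinite class, fix $n+1$ members. Extend the input tuple by the first of them whose initial segment differs from those of all $n$ inputs. This choice stabilizes. □

The main theorem of [1] reads as follows.

**Theorem A** ([1, Theorem 3]). *For every $k\ge1$ there is a class that belongs to $\mathrm{Pred}_k(n)$ for all $n>k$ and to $\mathrm{Pred}_{k-1}(n)$ for no $n\ge k$.*

What happens along the chain $\mathrm{Pred}_k(k+1)\supseteq\mathrm{Pred}_k(k+2)\supseteq\cdots$? Put
$$M(k)=(ek)^k\cdot1!\,2!\cdots k!,$$
where $e$ is the base of natural logarithms.

**Theorem 1.** *For every $k\ge1$ there is a least integer $c(k)>k$ such that $\mathrm{Pred}_k(n)=\mathrm{Pred}_k(c(k))$ for all $n\ge c(k)$. Moreover:*

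*1) $|\ln c(k)-\ln M(k)|=O(\log^2k)$ as $k\to\infty$;*

*2) for all sufficiently large $k$,*
$$\mathrm{Pred}_k(k+1)\supsetneq\mathrm{Pred}_k(k+2)\supsetneq\cdots\supsetneq\mathrm{Pred}_k(c(k));$$

*3) for every $k\ge2$, $\mathrm{Pred}_k(n)\ne\mathrm{Pred}_k(n+1)$ whenever $k<n<k+2\cdot k!$.*

The case $k=1$ is settled exactly in Theorem 2.

The proof has three parts. First, we translate inclusions into a finite game. This method is due to Kummer and Stephan [10], but prediction needs a different game. A simulating predictor can detect wrong predictions in the limit, but it cannot tell a missing prediction from a slow one. It therefore has to decide, one function after another, which predictions to trust. Second, we bound the number of functions that an opponent can exploit. Third, we nearly attain this bound by encoding information in the *order* of those decisions. The orders are the source of the factorials.

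**Definition 3.** *Let $N\ge n>k\ge0$ and $N>l\ge0$, and let $V$ be a set of $N$ elements. An $n$-set is an $n$-element subset of $V$. A pattern $D$ assigns to every $n$-set $S$ a set $D(S)\subseteq S$ with $|D(S)|\le k$. The game $\Gamma(n,k;N,l)$ is played by Adversary and Learner.*

*In round $0$, Adversary chooses a pattern $D_0$, and Learner chooses $W_0\subseteq V$ with $|W_0|=l$. Every $i\notin W_0$ becomes frozen, with freezing time $\theta(i)=0$.*

*In round $t=1,\dots,l+1$, Adversary chooses a pattern $D_t$ and a claim $X_t\subseteq V\setminus W_{t-1}$ with $|X_t|=t$. Writing $Z_s(S)=D_0(S)\cap\dots\cap D_s(S)$, the move must satisfy*
$$i\in D_t(S)\cup Z_{\theta(i)}(S)\qquad\text{for every $n$-set $S$ and every } i\in X_t\cap S.\tag{1}$$
*If $t\le l$, Learner then freezes one element $w_t\in W_{t-1}$. We put $\theta(w_t)=t$ and $W_t=W_{t-1}\setminus\{w_t\}$.*

*Adversary wins by completing round $l+1$. Learner wins if Adversary has no legal move in some round.*

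Note that $|W_{t-1}|=l-t+1$. The game is finite, so one of the players has a winning strategy.

A *source* is a pair $(S,i)$ with $S$ an $n$-set and $i\in S$. It stands for the output belonging to $f_i$ when an $n$-ary predictor is run on $(f_j)_{j\in S}$, listed in a fixed order. For a pattern $D$, let $G(D)$ be the set of sources $(S,i)$ with $i\notin D(S)$. In the next two lemmas $V=\{1,\dots,N\}$.

**Lemma 2.** *If Learner wins $\Gamma(n,k;N,l)$, then $\mathrm{Pred}_k(n)\subseteq\mathrm{Pred}_l(N)$.*

**Proof.** Fix a predictor witnessing $U\in\mathrm{Pred}_k(n)$, and let $f_1,\dots,f_N\in U$ be distinct. There is a pattern $D^*$ such that all sources in $G(D^*)$ succeed.

Let $\mathrm{err}_x(D)$ count the wrong predictions that sources in $G(D)$ make for arguments below $x$, within $x$ steps each. This number is computable from $f_1[x],\dots,f_N[x]$ and is nondecreasing in $x$. Call $D$, and any move using $D$, *clean* if $\mathrm{err}_x(D)$ is bounded. The pattern $D^*$ is clean.

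To predict at $x$, simulate a play in which Learner uses the winning strategy. Adversary always takes a legal move with the least $\mathrm{err}_x$, breaking ties in a fixed order. If $i$ is frozen in this play, *trust* the sources $(S,i)$ with $i\notin Z_{\theta(i)}(S)$. Run them in parallel and output the first prediction obtained. For unfrozen $i$, output nothing.

Suppose the rounds before $t$ are the same for all large $x$, and a clean legal move exists in round $t$. Then the move chosen in round $t$ is eventually constant and clean. Round $0$ has a clean move, and round $l+1$ is never completed. Hence there is an $r\le l$ such that rounds $0,\dots,r$ stabilize on clean moves, after which no legal move is clean.

Let $X$ consist of those $i\notin W_r$ that have no trusted source in $G(D^*)$. For $i\in X$ and every $S\ni i$ we have $i\in D^*(S)\cup Z_{\theta(i)}(S)$. If $|X|>r$, then $D^*$ and $r+1$ elements of $X$ would form a clean legal move in round $r+1$. So $|X|\le r$.

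Now let $i\notin W_r\cup X$. Its trusted sources lie in $G(D_0)\cup\dots\cup G(D_r)$, so for large $x$ none of them is wrong. One of them lies in $G(D^*)$, so for large $x$ a prediction is produced. Thus at most $|W_r|+|X|\le l$ outputs fail. □

For the converse we use the device of [1] by which later functions carry programs for earlier ones. The nested diagonalization is in the tradition of Bārzdiņš [2] and Smith [12].

**Lemma 3.** *If Adversary wins $\Gamma(n,k;N,l)$, then $\mathrm{Pred}_k(n)\not\subseteq\mathrm{Pred}_l(N)$.*

**Proof.** List all $N$-ary predictors effectively as $F^0,F^1,\dots$. For each $a$ we define a block of recursive functions $f_{a,1},\dots,f_{a,N}$ that defeats $F^a$. We put $f_{a,i}(0)=\langle a,i,L_a\rangle$, where $L_a$ lists programs for all functions in earlier blocks.

**Construction.** Given $a$ and $L_a$, we effectively build a table whose entry $(i,x)$ will finally be $f_{a,i}(x)$. Column $0$ is as above. Further columns are appended one at a time, filled with zeros. We also *open* sources at columns, and an opening is never revoked.

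Let $p$ be a partial play that follows Adversary's winning strategy and ends with Adversary's move in round $t$. A call $\mathrm{Run}(p)$ has *level* $t$. It repeats the following cycle until it is cancelled.

(a) If $t\ge1$, go through the elements $w\in W_{t-1}$. For each, extend $p$ by $w_t=w$ and Adversary's reply, call Run on the extension, and wait for a report. If $t=0$, start with $Q=\emptyset$. While $|Q|\le l$, choose $W_0\supseteq Q$, extend $p$ by $W_0$ and Adversary's reply, call Run on the extension, wait for a report, and add the reported element to $Q$.

(b) Append a column, which this call *owns*. Open all sources of $G(D_t)$ at all columns appended since this call began.

We start with the call of level $0$ and put $X_0=\emptyset$. The active calls always form a chain of levels $0,1,\dots$, with plays extending one another.

At stage $s$ the deepest active call executes one instruction. We then look for a column $x$, owned by an active call of some level $t$, and an element $i\in X_t$ such that $F^a_i$ converges within $s$ steps on the present columns $0,\dots,x-1$. If there are such pairs, we take one with the least $x$ and *strike*. This means that we:

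- set entry $(i,x)$ to $1$ if the prediction is $0$, and leave it at $0$ otherwise;
- cancel all calls of level greater than $\theta(i)$;
- report $i$ to the active call of level $\theta(i)$.

Since $\theta(i)<t$, the owner of $x$ is cancelled. So each column is struck at most once. A report to level $t'\ge1$ is the current element $w_{t'}$, and a report to level $0$ lies outside $W_0$.

**The functions are recursive.** The call of level $0$ is never cancelled. If a call is never cancelled and completes only finitely many cycles, it waits forever for a subcall, which is then never cancelled either. A call of level $l+1$ never waits. Hence some call $R$, say of level $r$, completes infinitely many cycles.

After $R$ begins, no column owned by $R$ or by a call of lower level that is still active is struck, since this would cancel $R$. Columns of cancelled calls are never struck. So whenever $R$ has no active subcall, all existing columns are final. Given the stage at which $R$ begins, we can therefore compute the final table. In particular, $L_{a+1}$ exists.

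**The predictor $F^a$ is defeated.** Let $i\in X_r$ and let $x$ be one of the infinitely many columns owned by $R$. Then $F^a_i$ diverges on the final columns below $x$, for otherwise $x$ would eventually be struck. So all outputs in $X_r$ fail.

Each report to $R$ comes from a wrong prediction on the final table, in a new column. If $r\ge1$, every element of $W_{r-1}$ is reported in every cycle, and $|X_r|+|W_{r-1}|=l+1$. If $r=0$, every cycle reports $l+1$ distinct elements, so at least $l+1$ elements are reported infinitely often. In both cases at least $l+1$ outputs fail. Thus the class $U$ of all $f_{a,i}$ is not in $\mathrm{Pred}_l(N)$.

**The class $U$ is in $\mathrm{Pred}_k(n)$.** Let $(S,i)\in G(D_r)$, and let $x$ be appended after $R$ begins. Then $R$ eventually opens $(S,i)$ at $x$. We claim that entry $(i,x)$ never changes after $(S,i)$ is first opened at $x$.

Suppose this entry is struck. The owner of $x$ is then a descendant of $R$, of some level $t$, with $i\in X_t$ and $\theta(i)\ge r$. Before the strike, only sources of $G(D_t)$ have been opened at $x$. Indeed, the calls above the owner have been waiting, and its later subcalls open sources only at later columns. If $(S,i)$ were in $G(D_t)$, then (1) would give $i\in Z_{\theta(i)}(S)\subseteq D_r(S)$, which is false. This proves the claim.

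Given $n$ distinct members of $U$, read their values at $0$ and find the largest block number $a$. Predict inputs from earlier blocks by the programs in $L_a$. Choose, in a fixed way, an $n$-set $S$ containing all $i$ for which $f_{a,i}$ is an input. To predict $f_{a,i}(x)$, simulate the construction until $(S,i)$ is opened at $x$, and output the present entry $(i,x)$. By the claim, only outputs with $i\in D_r(S)$ can fail. □

Write $\Gamma_k(n,N)$ for $\Gamma(n,k;N,k)$. By Lemmas 1–3, for $N\ge n$ we have $\mathrm{Pred}_k(n)=\mathrm{Pred}_k(N)$ exactly when Learner wins $\Gamma_k(n,N)$.

The next lemma uses a branching argument of the kind familiar from Erdős and Rado [5]. Its one-round analogue is the problem of bounding the order of $\tau$-critical hypergraphs [4, 7], where the corresponding bound is only exponential in $k$. For $k\ge1$ and $0\le j\le k$, put
$$b_j=(k+1)(e\cdot j!+k),\qquad B_j=2b_0b_1\cdots b_j .$$

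**Lemma 4.** *Fix a winning strategy for Adversary in $\Gamma_k(n,N)$. Then:*

*1) $n<B_k$;*

*2) there is $V'\subseteq V$ with $|V'|\le B_{k-1}$ such that $D_0(S)\subseteq V'$ for every $n$-set $S\supseteq V'$.*

**Proof.** For each $K\subseteq V$ of size $j\le k$, fix a $k$-element set $W(K)\supseteq K$ and an ordering of $W(K)\setminus K$. Consider the $j!$ plays in which Learner chooses $W_0=W(K)$, freezes $W(K)\setminus K$ in the fixed order, and then freezes $K$ in any order. Let $Y(K)$ be the union of $W(K)$ and all claims made in these plays.

The set $W(K)\setminus K$ and the first $k-j$ claims contribute at most $k(k+3)/2\le k(k+1)$ elements. For $0\le s\le j$, at most $j!/s!$ different claims occur in round $k+1-s$, each of size at most $k+1$. Therefore $|Y(K)\setminus K|\le b_j$.

We show that
$$\text{no $n$-set $S\supseteq Y(K)$ satisfies } D_0(S)\cap Y(K)=K.\tag{2}$$
Suppose that $S$ does. We choose one of the $j!$ plays so that every frozen $i\in Y(K)$ satisfies $i\notin Z_{\theta(i)}(S)$. This is automatic for $i\notin K$, since then $i\notin D_0(S)$.

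Assume that the condition holds before round $t$. By (1), $X_t\subseteq D_t(S)$. Also, $X_t$ is disjoint from $Z_t(S)\subseteq D_t(S)$. For $t\le k$ this gives $|Z_t(S)|\le k-t<|W_{t-1}|$. So in the rounds $k-j<t\le k$, Learner can take $w_t\notin Z_t(S)$ and preserve the condition. In round $k+1$ we get $X_{k+1}\subseteq D_{k+1}(S)$, which is impossible. This proves (2).

Define $\mathcal K_0=\{\emptyset\}$ and, for $j<k$,
$$\mathcal K_{j+1}=\{K\cup\{y\}:K\in\mathcal K_j,\ y\in Y(K)\setminus K\}.$$
Let $V_j$ be the union of the sets $Y(K)$ with $K\in\mathcal K_0\cup\dots\cup\mathcal K_j$. Members of $\mathcal K_{j+1}$ are subsets of $V_j$, and
$$|V_j|\le\sum_{i\le j}b_0\cdots b_i\le B_j.$$

Let $S\supseteq V_{k-1}$. Take $K\in\mathcal K_j$ with $K\subseteq D_0(S)$ and $j$ maximal. If $j<k$, maximality gives $D_0(S)\cap Y(K)=K$, contrary to (2). Hence $D_0(S)=K\in\mathcal K_k$, which proves 2) with $V'=V_{k-1}$. If also $S\supseteq V_k$, this same $K$ contradicts (2). So no $n$-set contains $V_k$, and $n<|V_k|\le B_k$. □

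Part 2) lets us pass from a separation to the one just below it.

**Lemma 5.** *Let $N\ge k+3$ and $N>(k+1)B_{k-1}$. If Adversary wins $\Gamma_k(N-1,N)$, then Adversary wins $\Gamma_k(N-2,N-1)$.*

**Proof.** The $n$-sets are $S_u=V\setminus\{u\}$. Take $V'$ from Lemma 4. For $u\notin V'$ we have $D_0(S_u)\subseteq V'$. So the union of all sets $D_0(S_u)$ has at most $(k+1)|V'|<N$ elements, and some $v$ belongs to none of them.

Adversary plays on $V\setminus\{v\}$ by passing Learner's moves to the old strategy, in which $v$ is then frozen at time $0$. The new $n$-sets are $S_u\setminus\{v\}$ for $u\ne v$.

In round $0$, and whenever $v\notin X_t$, use $D_t(S_u)\setminus\{v\}$ and keep the claim. If $v\in X_t$, then (1) gives $v\in D_t(S_u)$ for all $u\ne v$. Choose $v'\notin W_{t-1}\cup X_t$, which is possible since this union has $k+1$ elements. Replace $v$ by $v'$ in the claim, and use $(D_t(S_u)\cup\{v'\})\setminus\{u,v\}$.

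All these sets have at most $k$ elements, and each contains $D_t(S_u)\setminus\{v\}$. Hence (1) is preserved. □

We turn to the lower bound. Fix $k\ge2$ and $1\le d\le k$, and put $h=\max(1,k-2d)$. We define a rooted tree with depths $1,\dots,k+1$. For a node $u$, let $P(u)$ be the set of nodes on the path from the root to $u$, inclusive. The nodes of depth at most $d$ form a single path $C$.

Let $p$ have depth $j$, where $d\le j\le k$. An ordering $\pi=(\pi_1,\dots,\pi_j)$ of $P(p)$ is *regular* if there is no $i$ with $d\le i<j$ such that its last $i$ terms form the set $P(p')$ for some node $p'$. The number $g_j$ of regular orderings satisfies $g_d=d!$ and
$$g_j\ge j!\Big(1-\sum_{i=1}^{j-1}\binom ji^{-1}\Big)\ge j!\Big(1-\frac4j\Big).\tag{3}$$

A *label at $p$* is a sequence $(\pi_1,\dots,\pi_{j-s})$ with $\pi$ regular and $0\le s<d$. Give $p$ exactly $h$ children for each label. Permuting the last $s$ terms does not affect regularity, so $p$ has
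$$q_j=h\,g_j\sum_{s=0}^{d-1}\frac1{s!}\tag{4}$$
children. Let $T(k,d)$ be the number of nodes of the tree.

**Lemma 6.** *Adversary wins $\Gamma_k(N-1,N)$ whenever $k+2\le N\le T(k,d)$.*

**Proof.** Let $V$ be a set of $N$ nodes closed under taking parents. It contains $C$. Put $S_u=V\setminus\{u\}$, and begin with $D_0(S_u)=P(u)\setminus\{u\}$.

**The claims.** If $C\not\subseteq W_0$, choose the claims arbitrarily, subject to $C\subseteq X_{k+1}$.

If $C\subseteq W_0$, call round $t\ge1$ *early* if $|W_{t-1}|\ge d$, and *late* otherwise. An early claim contains $w_1,\dots,w_{t-1}$. A late claim contains $C\setminus W_{t-1}$, $w_{t-1}$, and also $w_{t-2}$ if $t\ge3$. These occupy at most $\min(t-1,d+2)$ places. A late round has $t\ge k+2-d$, so at least $h$ places remain.

In a late round, look for the least $j$ with $d\le j\le k$ such that $W_{k-j}=P(p)$ for some node $p$. If it exists, its minimality implies that $(w_{k-j+1},\dots,w_{t-1})$ is a label at $p$. Add to $X_t$ those children of $p$ with this label that lie in $V\setminus W_0$.

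Fill all remaining places with arbitrary frozen elements. In every case $C\subseteq X_{k+1}$.

**The patterns in the easy cases.** We define $D_t(S_u)$ separately for each $u$. Suppose that $u\in C$ or $C\not\subseteq W_0$. For $1\le t\le k$, take $D_t(S_u)=X_t\setminus\{u\}$. The last claim contains either $u$ or an element of $C\setminus W_0$ that lies in $D_0(S_u)$. So at most $k$ of its elements have to be put into $D_{k+1}(S_u)$.

**The patterns in the main case.** Suppose that $C\subseteq W_0$ and $u\notin C$. We choose nodes $y,p$ and an ordering $\pi$ of $P(p)$.

- If $P(u)\not\subseteq W_0$, let $y$ be the node of least depth in $P(u)\setminus W_0$, and let $p$ be its parent. Let $\pi$ be a regular ordering that extends the label of $y$.
- If $P(u)\subseteq W_0$, let $y=p=u$, and let $\pi$ be any ordering that begins with $u$.

Put $K=P(p)$ and $j=|K|$. Then $C\subseteq K\subseteq W_0\cap P(u)$. We have the following property.

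$(*)$ *If $(w_{k-j+1},\dots,w_k)=\pi$, then $y\in X_t$ for some $t\ge k-j+1$.*

In the first case, let the label of $y$ have length $j-s$. By regularity, the search in round $k+1-s$ finds this $j$ and this $p$, so $y$ enters the claim. In the second case, $y=w_{k-j+1}\in X_{k-j+2}$.

We now define decreasing sets $H_0\supseteq H_1\supseteq\cdots$, starting with $H_0=P(u)$. Call a frozen element $i$ *free* if $i=u$ or $i\in H_{\theta(i)}$. In particular, $y$ is free whenever it is frozen.

Put $A_1=K$ and $A_{t+1}=H_t\cap W_t$ for $t\ge1$, so that $A_t\subseteq W_{t-1}$. Round $t$ is *tight* if $A_t=W_{t-1}$. It is *forced* if it is tight and $X_t$ has no free element.

In a round that is not forced, put $H_t=A_t$. In a forced round $t\le k$, obtain $H_t$ from $A_t$ by *releasing*, that is, deleting, the element that comes first in $\pi$. In both situations put
$$D_t(S_u)=\big(H_t\cup\{i\in X_t: i\text{ is not free}\}\big)\setminus\{u\}.$$

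This set has at most $k$ elements. In a tight round that is not forced, the bound is $(k-t+1)+(t-1)$. In the other rounds it is $(k-t)+t$. Since the sets $H_t$ decrease, $H_t\setminus\{u\}\subseteq Z_t(S_u)$, and so (1) holds. It remains to show that round $k+1$ is not forced.

We prove the following by induction on $t$.

$(**)$ *If round $t$ is forced, then $t\ge k-j+1$, $W_{k-j}=K$, all rounds $k-j+1,\dots,t$ are forced, and $(w_{k-j+1},\dots,w_{t-1})$ is an initial segment of $\pi$.*

Suppose first that $t$ is the first tight round. Nothing has been released, so $H_s=K\cap W_{s-1}$ for $1\le s<t$. Hence $W_{t-1}\subseteq K$, and all elements of $K\setminus W_{t-1}$ are free. If there are any, then $X_t$ contains one: an early claim contains all of them, and a late claim contains the nonempty set $C\setminus W_{t-1}$. As round $t$ is forced, it follows that $W_{t-1}=K$ and $t=k-j+1$.

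Otherwise, let $s$ be the last tight round before $t$. If round $s$ were not forced, then $H_s=W_{s-1}$. We would have $t=s+1$, and $w_s$ would be a free element of $X_t$. So round $s$ is forced and releases some $z$.

From round $s$ until $z$ is frozen, each round $s'$ has $H_{s'}=W_{s'-1}\setminus\{z\}$. The next tight round is the one immediately after $z$ is frozen, so $z=w_{t-1}$. If $t>s+1$, then $w_{t-2}\in H_{t-2}$ is a free element of $X_t$, which is impossible. Thus $t=s+1$ and $w_s=z$. By the induction hypothesis for $s$, the element $z$ is the next term of $\pi$. This proves $(**)$.

If round $k+1$ were forced, $(**)$ would give $(w_{k-j+1},\dots,w_k)=\pi$, with no free element in any of $X_{k-j+1},\dots,X_{k+1}$. This contradicts $(*)$. □

**Proof of Theorem 1.** By Lemmas 2 and 4, $\mathrm{Pred}_k(n)=\mathrm{Pred}_k(N)$ whenever $N\ge n\ge B_k$. Hence $c(k)$ exists and is at most $\lceil B_k\rceil$. By Lemmas 3 and 6, for $k\ge2$,
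$$\mathrm{Pred}_k(N-1)\ne\mathrm{Pred}_k(N)\qquad\text{for }k+2\le N\le T(k,d).\tag{5}$$
In particular, $c(k)\ge T(k,d)$ whenever $T(k,d)\ge k+2$. Taking $d=k$ gives $T(k,k)=k+q_k\ge k+2\cdot k!$, which proves 3).

For 1), let $k$ be large, and let $d$ be the least integer with $d\ge4$ and $d!\ge k$. Then $d=O(\log k)$, $4d\le k$ and $d!\le k^2$. The sum in (4) is at least $e-2/d!\ge e(1-1/k)$. By (3) and (4),
$$T(k,d)\ge\prod_{j=d+1}^kq_j\ge(ek)^{k-d}\Big(1-\frac{2d}k\Big)^k\Big(1-\frac1k\Big)^k\prod_{j=d+1}^kj!\ \prod_{j=5}^k\Big(1-\frac4j\Big).$$
Here $(1-2d/k)^k\ge e^{-4d}$ and $(1-1/k)^k\ge1/4$. The last product equals $\binom k4^{-1}$, and $1!\,2!\cdots d!\le k^{2d}$. Therefore
$$T(k,d)\ge M(k)\,k^{-O(d)}.$$

In the other direction,
$$B_k=2\big(e(k+1)\big)^{k+1}\;1!\,2!\cdots k!\;\prod_{j=0}^k\Big(1+\frac k{e\cdot j!}\Big).$$
In the last product, the factors with $j\le d$ contribute at most $(k+1)^{d+1}$. The others contribute at most $e$, because $\sum_{j>d}k/j!\le k/d!\le1$. Thus
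$$B_k\le M(k)\,k^{O(d)}.$$
Since $k^{O(d)}=2^{O(\log^2k)}$, part 1) follows.

For 2), these estimates give, for all large $k$,
$$(k+1)B_{k-1}=\frac{(k+1)B_k}{b_k}\le\frac{B_k}{k!}<T(k,d).$$
By the definition of $c(k)$ and Lemma 2, Adversary wins $\Gamma_k(N-1,N)$ for $N=c(k)$. Lemma 5 carries this down to every $N$ with $T(k,d)\le N\le c(k)$, and Lemma 3 turns these wins into separations. The smaller values of $N$ are covered by (5). □

For one permitted failure the whole chain can be written down.

**Theorem 2.** *We have $c(1)=4$ and*
$$\mathrm{Pred}_1(2)\supsetneq\mathrm{Pred}_1(3)\supsetneq\mathrm{Pred}_1(4)=\mathrm{Pred}_1(5)=\cdots .$$

**Proof.** For $N=3$ take a triangle on $V$, and for $N=4$ take two disjoint edges. Every $(N-1)$-set $S$ contains exactly one edge. Let $D_0(S)$ consist of one end of that edge.

After $W_0=\{w\}$, Adversary claims any frozen element, with $D_1(S)=X_1\cap S$. The last claim is an edge avoiding $w$. For each $S$, one end of this edge lies outside $S$ or in $D_0(S)$, so a legal $D_2$ exists. Adversary therefore wins $\Gamma_1(2,3)$ and $\Gamma_1(3,4)$.

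Now suppose that Adversary wins $\Gamma_1(n,N)$ with $n\ge4$. Let $\{x_w\}$ and $E_w$ be the two claims made after $W_0=\{w\}$. Condition (1) has two consequences.

(i) If $E_w\subseteq S$, then $D_0(S)$ meets $E_w$.

(ii) If $E_w\cup\{x_w\}\subseteq S$, then $D_0(S)\ne\{w\}$. Otherwise $D_1(S)=\{x_w\}$ and $Z_1(S)=\emptyset$, which forces $E_w\subseteq D_2(S)$.

Consider the graph whose edges are the sets $E_w$. If no vertex lies on all edges, the graph contains a triangle or two disjoint edges. An $n$-set containing them violates (i).

So let $w$ lie on all edges, and write $E_w=\{w,y\}$. If there is another edge $\{w,y'\}$, take $S\supseteq\{w,y,y',x_w\}$. If there is none, take $S\supseteq\{w,y,x_w,x_y\}$. In either case (i) and (ii) contradict each other. Lemmas 2 and 3 finish the proof. □

Combining these results with Theorem A, we can compare different numbers of failures.

**Corollary 1.** *Let $n>k\ge1$ and $N>l\ge0$.*

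*1) If $n\ge c(k)$, then $\mathrm{Pred}_k(n)\subseteq\mathrm{Pred}_l(N)$ if and only if $l\ge k$.*

*2) If $k=1$ or $k$ is sufficiently large, then $\mathrm{Pred}_k(n)=\mathrm{Pred}_l(N)$ if and only if $l=k$ and $\min(n,c(k))=\min(N,c(k))$.*

**Proof.** By Theorem A and Lemma 1, a collection with more permitted failures is never contained in one with fewer. If $n\ge c(k)$ and $l\ge k$, then $\mathrm{Pred}_k(n)\subseteq\mathrm{Pred}_k(N)\subseteq\mathrm{Pred}_l(N)$. The rest follows from Theorems 1 and 2. □

Below the threshold, handling more functions may cost extra failures. Whether this cost stays bounded is decided by the same inequality as in Trakhtenbrot's theorem.

**Theorem 3.** *Let $N\ge n>k\ge1$.*

*1) If $n>2k$, then $\mathrm{Pred}_k(n)\subseteq\mathrm{Pred}_{2k}(N)$.*

*2) If $n\le2k$ and $0\le l<N/2$, then $\mathrm{Pred}_k(n)\not\subseteq\mathrm{Pred}_l(N)$.*

**Proof.** In $\Gamma(n,k;N,2k)$ with $n>2k$, a last claim would have $2k+1$ elements and would lie in some $n$-set $S$. By (1) it would be contained in $D_0(S)\cup D_{2k+1}(S)$, which is too small. So Learner wins.

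If $n\le2k$, Adversary splits every $S$ into two parts of size at most $k$. The first part is $D_0(S)$, and the second is $D_t(S)$ for all $t\ge1$. Every element outside $W_0$ then satisfies (1), and there are $N-l\ge l+1$ such elements. So Adversary wins. Apply Lemmas 2 and 3. □

We have not determined the exact value of $c(k)$ for $k\ge2$. It also remains open whether part 2) of Theorem 1 holds for the finitely many $k\ge2$ that our estimates leave out.

## References

1. Kaspars Balodis, Ilja Kucevalovs, Rūsiņš Freivalds. Frequency prediction of functions. *Lecture Notes in Computer Science,* vol. 7119, pp. 76–83, 2012.
2. Jānis Bārzdiņš. Two theorems on limiting synthesis of functions. *Theory of Algorithms and Programs,* University of Latvia, vol. 1, pp. 82–88, 1974 (in Russian).
3. Jānis Bārzdiņš, Rūsiņš Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady,* vol. 13, pp. 1224–1228, 1972.
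4. Béla Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae,* vol. 16, pp. 447–452, 1965.
5. Paul Erdős, Richard Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society,* vol. 35, pp. 85–90, 1960.
6. E. Mark Gold. Language identification in the limit. *Information and Control,* vol. 10, No. 5, pp. 447–474, 1967.
7. András Gyárfás, Jenő Lehel, Zsolt Tuza. Upper bound on the order of τ-critical hypergraphs. *Journal of Combinatorial Theory, Series B,* vol. 33, pp. 161–165, 1982.
8. Sanjay Jain, Efim Kinber. Parallel learning of automatic classes of languages. *Theoretical Computer Science,* vol. 650, pp. 25–44, 2016.
9. Efim Kinber, Carl H. Smith, Mahendran Velauthapillai, Rolf Wiehagen. On learning multiple concepts in parallel. *Journal of Computer and System Sciences,* vol. 50, pp. 41–52, 1995.
10. Martin Kummer, Frank Stephan. Inclusion problems in parallel learning and games. *Journal of Computer and System Sciences,* vol. 52, pp. 403–420, 1996.
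11. Gene F. Rose. An extended notion of computability. *Abstracts of the International Congress for Logic, Methodology and Philosophy of Science,* p. 14, 1960.
12. Carl H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM,* vol. 29, No. 4, pp. 1144–1165, 1982.
13. Boris A. Trakhtenbrot. On the frequency computation of functions. *Algebra i Logika,* vol. 2, pp. 25–32, 1963 (in Russian).
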